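# Optimal Threshold Policies for Inventory Management with Resets beyond Small Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stock that can be discarded only as a whole, and must be discarded within a fixed number of periods, arises in household water storage and in retailing. Lee, Mintz, Aswani, Shen, and Yang showed that a four-threshold policy is optimal for such systems when the discount factor is small enough. We treat all discount factors, for linear shortage, convex holding, and affine reset costs and a bounded demand density with increasing failure rate. Orders then follow an $(s,S)$ rule, and the failure rate condition is necessary for this guarantee when costs may depend on age. In the water storage problem, a four-threshold policy is optimal at every discount factor. In the retail problem, one is optimal from the reset state at every discount factor. For unimodal densities it is optimal from all states, under a discount bound that involves only the shape of the density. This bound is exact for uniform demand and imposes no restriction for gamma demand with shape in $[1,2\pi]$. For general convex stage costs and arbitrary bounded densities, we also enlarge the known range of discount factors.

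**Key words:** inventory theory and control, dynamic programming, reset control, increasing failure rate

## 1. Introduction

The $(s,S)$ policy (Scarf 1960) reduces a stochastic control problem to two numbers per period. Its classical justification, $K$-convexity, is lost when the manager may also throw away the whole stock and start afresh.

Lee et al. (2022, 2025) recovered a simple rule for this setting. As the stock level rises, one should reset, then order, then do nothing, and then reset again. Their proof needs the curvature of the one-period cost to outweigh the non-convexity of the discounted future, which forces the discount factor $\gamma$ to be small. For a retailer with exponential demand, room for seven periods of mean demand, and a holding cost no larger than the shortage cost, it requires $\gamma<0.00023$. They left the relaxation of their conditions open.

In this paper, we use the shape of the demand distribution in place of curvature. This lets us reach discount factors arbitrarily close to one.

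### 1.1. Applications

We keep the two applications of Lee et al. In the first, a household buys water for a tank whose contents grow less safe until it is flushed. In the second, a retailer replenishes a product line and chooses when to replace it. Decisions are daily or weekly, so realistic discount factors are near one.

### 1.2. Related Literature

The reset model is due to Mintz et al. (2017). The closest result we know is Theorem 1 of Lee et al. (2022). Our comparisons refer to that arXiv version; of the journal version (Lee et al. 2025) we have seen only the abstract.

#### 1.2.1. Inventory and Supply Chain Management

Veinott (1966) and Porteus (1971) used the fact that extra stock cannot save more than the cost of ordering it, and we rely on the same fact. Porteus obtained generalized $(s,S)$ policies without $K$-convexity for one-sided Pólya densities, a much smaller class than ours. Chen and Sapra (2021) study the renewal of perishable stock under age-dependent demand. Ozyoruk et al. (2021) combine ordering with an irreversible decision to stop.

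#### 1.2.2. Dynamic Programming and Optimal Control

Measuring the benefit of continuing over stopping is standard (e.g., Oh and Özer 2016). Avrachenkov et al. (2026) derive thresholds in elapsed time for restart problems that have no ordering decision. Our device of imposing a variable charge per period is borrowed from the theory of the Gittins index (Weber 1992).

### 1.3. Outline and Contributions

Our main contribution is Theorem 1. For the cost structure of both applications and demand with increasing failure rate (IFR), it removes the discount restriction or replaces it with one that is free of all costs, the capacity, and the reset deadline. Theorem 2 retains the generality of Lee et al. and weakens their hypotheses. Propositions 5 and 6 show that IFR is necessary and that our bound is exact for uniform demand.

Section 2 gives the model, Section 3 the structural results, and Section 4 the sharpness results. Complete proofs are in the appendices.

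## 2. Reset Control Formulation and Applications

The state consists of a stock level $x\in[0,c_{\max}]$ and an age $t\in\{0,\dots,k\}$. In each period the manager may reset, and at age $k$ must do so. A reset costs $R_t(x)$ and moves the state immediately to $(0,0)$.

From the resulting state $(\xi,\tau)$, the manager raises the stock to some $z\in[\xi,c_{\max}]$ and pays
$$c(z-\xi)+K\mathbf 1\{z>\xi\}+H_\tau(z),\qquad c,K\ge0 .$$
The next state is $((z-w)^+,\tau+1)$, where $w$ is the demand. The objective is expected total cost, discounted by $\gamma\in[0,1)$.

### 2.1. Example: Water Storage Problem

Let $p$ be the shortage penalty and $q_t\in[0,p]$ the health cost per unit consumed at age $t$. Then
$$H_t(z)=(p-q_t)\,\mathbb E(w-z)^++q_t\,\mathbb Ew,\qquad R_t(x)=c_rx .$$
Lee et al. take $K=0$ and $q_t$ non-decreasing. We need neither restriction.

### 2.2. Example: Retail Management Problem

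With non-negative coefficients $p,q,c_r,k_r$,
$$H_t(z)=p\,\mathbb E(w-z)^++q\,\mathbb E(z-w)^+,\qquad R_t(x)=c_rx+k_r .$$
In the *deteriorating* variant, $q$ is replaced by a non-decreasing sequence $q_t$.

## 3. Structural Results

Let $J(x,t)$ be the optimal cost and $J_0$ the optimal cost just after a reset. By the usual contraction argument, they form the unique bounded solution of the following equations (see Mintz et al. 2017), where $t<k$:
$$
\begin{aligned}
G_t(z)&=cz+H_t(z)+\gamma\,\mathbb EJ((z-w)^+,t+1),\\
N_t(x)&=\min_{z\in[x,c_{\max}]}\big[G_t(z)+K\mathbf 1\{z>x\}\big]-cx,\\
J(x,t)&=\min\{J_0+R_t(x),\,N_t(x)\},\\
J(x,k)&=J_0+R_k(x),\qquad J_0=N_0(0).
\end{aligned}\tag{1}
$$

A *four-threshold policy* orders a fixed quantity after each reset. At age $t<k$ it uses a level $S_t$ and thresholds $0\le\sigma_t\le s_t\le\Sigma_t\le\infty$ as follows:
$$
\begin{cases}
\text{reset}, & x\in[0,\sigma_t),\\
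\text{order up to }S_t, & x\in[\sigma_t,s_t),\\
\text{do nothing}, & x\in[s_t,\Sigma_t),\\
\text{reset}, & x\ge\Sigma_t .
\end{cases}\tag{2}
$$
Unless stated otherwise, "optimal" means optimal from every state.

We recall the known result. Suppose $|H_t'|\le\kappa_t$ and $H_t''\ge m_t>0$. Suppose $R_t$ is concave and non-decreasing, with a Lipschitz derivative bounded by $\eta_t$. Suppose the demand density is $L$-Lipschitz on $[0,\infty)$ and bounded by $P$, and put $\Lambda=Lc_{\max}+P$. Theorem 1 of Lee et al. (2022) gives an optimal policy of the form (2) if
$$
\gamma\Lambda\hat M_{t+1}\le m_t\quad(t<k),\qquad \hat M_k=\eta_k,\quad \hat M_t=\eta_t+c+\kappa_t+m_t/\Lambda. \tag{3}
$$

### 3.1. Technical Assumptions

**Assumption 1.** Demands are i.i.d. and non-negative with a bounded density $f$. Each $H_t$ is convex and continuously differentiable. Each $R_t$ is non-negative, non-decreasing, concave, and Lipschitz.

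**A1** is in force throughout. Write $F$ for the distribution function and $\bar F=1-F$. By backward induction, $J(\cdot,t)$ is Lipschitz. Hence $G_t$ is continuously differentiable, because the convolution of a bounded function with $f$ is continuous.

**Assumption 2.** The mean demand is finite, $R_t(x)=c_rx+k_r$, and $H_t(z)=p_t\,\mathbb E(w-z)^++Q_t(z)$, where $p_t\ge0$ and $Q_t$ is convex and non-decreasing.

**A2** covers all the models of Section 2.

**Assumption 3.** Demand is IFR: $h=f/\bar F$ is non-decreasing on $\{\bar F>0\}$.

**A3** holds for every log-concave density (Barlow and Proschan 1965).

We also need two scale-free measures of the shape of $f$. Call $f$ *unimodal* if it is non-decreasing up to some $\mu\ge0$ and non-increasing afterwards, with $f(\mu)=P:=\sup f$. For such $f$, let
$$
\Theta=\sup_{u\ge0}\,\{F(u)+\mu f(u+\mu)\}.
$$
Clearly $\Theta\ge\max\{1,\mu P\}$. Lemma 3 shows that $\Theta\le\max\{1,\sup_u uf(u)\}$.

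A log-concave $f$ has an *exponential tail* if it is positive on $[\mu,\infty)$ and $\beta=\lim_{u\to\infty}-f'(u)/f(u)$ is finite. For such $f$, let
$$
\Xi=\int_0^\mu e^{\beta u}\,(P-f(u))\,du .
$$

### 3.2. Proof Technique

Let $W_t(x)=J_0+R_t(x)-J(x,t)\ge0$ be the saving relative to an immediate reset. We prove two properties separately.

- **(O)** There are $s\le S$, with $S$ minimizing $G_t$, such that $z=S$ attains $N_t(x)$ for $x<s$ and $z=x$ attains it for $x\ge s$.
- **(R)** The set $\{x\in[0,c_{\max}]:W_t(x)>0\}$ is an interval.

Together they give (2). If the interval is empty, reset everywhere. Otherwise let $\sigma_t$ and $\Sigma_t$ be its endpoints, with $\Sigma_t=\infty$ if $W_t(c_{\max})>0$. Take $S_t=S$, and let $s_t$ be the point of $[\sigma_t,\Sigma_t]$ nearest to $s$. Continuity settles the endpoints.

Under **A2**, the savings satisfy a convenient recursion. Extend $W_t$ by $W_t(y)=W_t(0)$ for $y<0$, and put
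$$
T\phi(x)=\gamma\,\mathbb E\phi(x-w),\qquad C(u)=(c+c_r)u+K\mathbf 1\{u>0\},\qquad\lambda=(1-\gamma)(J_0+k_r).
$$
The benefit of postponing a reset by one period is the concave function
$$a_t(z)=\lambda+c_rz-\gamma c_r\,\mathbb E(z-w)^+-H_t(z).$$
With $U_t(z)=J_0+k_r+(c+c_r)z-G_t(z)$, the equations (1) become
$$
W_k=0,\qquad U_t=a_t+TW_{t+1},\qquad W_t(x)=\max_{z\in[x,c_{\max}]}\big[U_t(z)-C(z-x)\big]^+, \tag{4}
$$
$$
k_r=\max_{z\in[0,c_{\max}]}\big[U_0(z)-C(z)\big]. \tag{5}
$$
Here $U_t(z)-C(z-x)$ is the amount saved by moving from $x$ to $z$ instead of resetting.

### 3.3. Proof of the Optimal Policy Structure

We start with the ordering decision.

**Proposition 1.** *If **A1**–**A3** hold, then (O) holds at every age and for every $\gamma\in[0,1)$.*

The idea is to subtract from $G_t(z)-G_t(x)$ the multiple of $G_t'(x)$ that cancels the shortage cost. Under IFR, what remains is bounded below by an average of increments of the cost-to-go, each at least $-K$. So an order can pay only where $G_t$ is falling.

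We turn to the reset decision, first for costs that rise with age.

**Proposition 2.** *Let **A1**–**A2** hold with $H_0\le\dots\le H_{k-1}$. Suppose that $f$ is non-increasing on $[0,\infty)$, or that $f$ is log-concave with an exponential tail and $\gamma\Xi\le1$. Then (R) holds at every age.*

A gap in $\{W_t>0\}$ to the right of the peak of $a_t$ would contain a stationary point of $U_t$. We show that future savings cannot rise fast enough there to offset the decline of $a_t$.

When costs do not depend on age, the tail condition can be dropped.

**Proposition 3.** *Let **A1**–**A2** hold with $H_t$ independent of $t$. If $f$ is unimodal and $\gamma\Theta\le1$, then (R) holds at every age.*

The function $W_t$ can have several local maxima, so we cannot argue by induction on its unimodality. Instead we embed it in a family indexed by a charge per period and control the differences within that family.

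For a system that starts from a reset, IFR alone suffices.

**Proposition 4.** *Let **A1**–**A3** hold with $H_t$ independent of $t$. For every $\gamma\in[0,1)$, there are $\bar x\ge0$ and a four-threshold policy that keeps the stock in $[0,\bar x]$ and is optimal from every state with $x\le\bar x$.*

These propositions combine into our main result.

**Theorem 1.** *Suppose **A1**–**A3** hold and $\gamma\in[0,1)$. A four-threshold policy is optimal in each of the following cases.*

*(a) $H_t'\le(1-\gamma)c_r$ for all $t$. One may then take $\Sigma_t=\infty$.*

*(b) $H_0\le\dots\le H_{k-1}$, and $f$ is either non-increasing on $[0,\infty)$, or log-concave with an exponential tail and $\gamma\Xi\le1$.*

*(c) $H_t$ is independent of $t$, $f$ is unimodal, and $\gamma\Theta\le1$.*

*Moreover, whenever $H_t$ is independent of $t$, a four-threshold policy is optimal from the reset state.*

Without **A2** and **A3**, we can still improve on (3). Let $\overline f$ and $\underline f$ be the supremum and infimum of $f$ on $[0,c_{\max}]$.

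**Theorem 2.** *Suppose **A1** holds, $|H_t'|\le\kappa_t$, the function $H_t(z)-m_tz^2/2$ is convex, and $R_t$ is $\eta_t$-Lipschitz. Put $\alpha_k=0$, $M_k=\eta_k$, and*
$$\alpha_t=\kappa_t+\gamma\alpha_{t+1},\qquad M_t=\eta_t+\kappa_t+\gamma M_{t+1}.$$
*A four-threshold policy is optimal if*
$$
\gamma\big[\,\overline f\,\alpha_{t+1}+(\overline f-\underline f)M_{t+1}\big]\le m_t\qquad(t<k). \tag{6}
$$
*Condition (3) implies (6).*

This proof follows the convexity route of Lee et al. The new step is to track the downward variation of the slope of $J$. It removes the smoothness of $f$, the term $Lc_{\max}$, and the dependence on $c$.

### 3.4. Policy Structure for Water Storage and Retail Management Problems

**Corollary 1.** *Let the demand density be bounded and IFR. A four-threshold policy is optimal for every $\gamma\in[0,1)$, every capacity, every $k$, and all costs allowed in Section 2, in the following cases.*

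1. *The water storage problem.*
2. *The retail problem with unimodal $f$ and $\sup_u uf(u)\le1$. This includes gamma demand with shape in $[1,2\pi]$, Weibull demand with shape in $[1,e]$, and normal demand truncated at zero whose location is between zero and twice its scale.*
3. *The deteriorating retail problem with a non-increasing density, or with gamma demand of shape in $[1,4]$.*

For comparison, take the retail problem with unit-mean exponential demand, $c_{\max}=7$, $q\le p$, and $k\ge2$. Then $m_t\le2pe^{-7}$, $\kappa_t\ge p$, and $\Lambda\ge8$, so (3) forces $\gamma\le e^{-7}/4<0.00023$. For gamma demand with shape above one, $H_t''(0)=0$ and the earlier theorem does not apply.

## 4. Sharpness Results

The first result shows that IFR is exactly the right condition in Proposition 1 and Theorem 1(a).

**Proposition 5.** *Let $f$ be a bounded density with finite mean that is not IFR, and let $\gamma\in(0,1)$. There is an instance with age-dependent shortage costs, satisfying **A1**, **A2**, and $H_t'\le0$, in which (O) fails and no four-threshold policy is optimal.*

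The second shows that the discount bound in Theorem 1(c) cannot be improved for any uniform distribution.

**Proposition 6.** *Let demand be uniform on $[\mu,b]$, where $0\le\mu<b$, and let $\gamma\in[0,1)$. Every retail instance has an optimal four-threshold policy if and only if $\gamma\mu\le b-\mu$. This condition is equivalent to $\gamma\Theta\le1$.*

The failure has a simple explanation. With predictable demand, it can pay to keep one period of supply, or two, and yet discard an amount in between.

## 5. Conclusion

The four-threshold structure does not depend on heavy discounting. Under the costs of both applications, the failure rate of demand governs the ordering decision. The reset decision is controlled by the sign of the marginal holding cost or by the shape of the density.

We do not claim that (6), the condition on $\Xi$, or the condition on $\Theta$ for non-uniform densities is necessary. We also do not know whether $\gamma\Theta\le1$ suffices when costs rise with age.

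## Appendix A. Proofs of Propositions and Theorems

The lemmas used here are proved in Appendix B. Let $x_t^*$ be the largest maximizer of $a_t$, and let $A_t=a_t(x_t^*)$.

For unimodal $f$ and $0<\ell<P$, let $u_\ell\le\mu\le v_\ell$ be the endpoints of the interval $\{f>\ell\}$. For bounded continuous $\phi$, we have $T\phi(x)=\gamma\int_0^P\int_{x-v_\ell}^{x-u_\ell}\phi(y)\,dy\,d\ell$. Therefore
$$
(T\phi)'(x)=\gamma\int_0^P\big[\phi(x-u_\ell)-\phi(x-v_\ell)\big]\,d\ell . \tag{7}
$$

### Proof of Proposition 1

Let $V(y)=J(y,t+1)+cy$. Then
$$V(y')-V(y)\ge-K\qquad(y\le y'), \tag{8}$$
because $J_0+R_{t+1}(y)+cy$ and $N_{t+1}(y)+cy$ both have this property, and it passes to their minimum. Differentiating $G_t$ gives
$$
G_t'(z)=g(z)-(p_t-\gamma c)\bar F(z)+\gamma\int_0^zV'(y)f(z-y)\,dy,
$$
where $g=(1-\gamma)c+Q_t'$ is non-negative and non-decreasing.

Fix $x<z$. Let $\omega=\int_x^z\bar F(u)\,du/\bar F(x)$, or $\omega=0$ if $\bar F(x)=0$. Then $0\le\omega\le z-x$, so $\int_x^z g\ge\omega g(x)$. The terms in $\bar F$ cancel in the following difference, and with $\tilde F=F+\omega f$ we get
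$$
G_t(z)-G_t(x)-\omega G_t'(x)\ \ge\ \gamma\int_0^zV'(y)\big[F(z-y)-\tilde F(x-y)\big]\,dy. \tag{9}
$$

We claim that $\tilde F$ is non-decreasing on $(-\infty,x]$ and satisfies $\tilde F(v)\le F(v+z-x)$ there. This is clear if $\omega=0$. Otherwise, set $h=0$ on the negative axis. For $v\le x$ and $r\ge0$, **A3** gives $\bar F(x+r)/\bar F(x)\le\bar F(v+r)/\bar F(v)$. Hence
$$
\omega f(v)\le\int_0^{z-x}h(v)\bar F(v+r)\,dr\le F(v+z-x)-F(v),
$$
which is the stated inequality. At $v=x$ it gives $\omega h(x)\le1$. Thus $1-\tilde F=\bar F\cdot(1-\omega h)$ is a product of non-negative non-increasing functions on $(-\infty,x]$, and the claim follows.

By the claim, for each $r\in(0,1)$ the set
$$I_r=\{y\in[0,z]:\tilde F(x-y)\le r<F(z-y)\}$$
is an interval, and the integral in (9) equals $\int_0^1\int_{I_r}V'(y)\,dy\,dr$. By (8), this is at least $-K$. So $G_t'(x)\ge0$ implies $G_t(z)\ge G_t(x)-K$, and Lemma 1 gives (O). ∎

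### Proof of Proposition 2

Suppose $x_1<x_2<x_3$, with $W_t(x_1)>0$, $W_t(x_2)=0$, and $W_t(x_3)>0$. Lemma 2 gives $W_{t+1}\le W_t$ and $A_t>0$. Also $a_t(x_2)\le U_t(x_2)\le0$.

*Case 1: $x_2\le x_t^*$.* Here $a_t\le0$ on $[0,x_2]$. Let $y$ maximize $W_t$ on that interval, so that $W_t(y)>0$. For $z\le x_2$ we have $U_t(z)\le\gamma W_t(y)<W_t(y)$. Hence $W_t(y)=U_t(z)-C(z-y)$ for some $z>x_2$. Then
$$W_t(x_2)\ge U_t(z)-C(z-x_2)\ge W_t(y)>0,$$
a contradiction.

*Case 2: $x_2>x_t^*$.* By Lemma 2(i), $U_t$ is positive at both ends of $[x_t^*,x_3]$. It therefore has an interior minimizer $x$ on this interval, with $U_t(x)\le0$ and $U_t'(x)=0$. Put $\Phi=TW_{t+1}$ and $\delta=-a_t'(x)>0$, so that $\Phi'(x)=\delta$.

We claim that for all $u\ge0$,
$$
W_{t+1}(x-u)\le W_t(x-u)\le\delta u+\Phi(x-u)-\Phi(x). \tag{10}
$$
If $x-u\ge x_t^*$, then $W_t(x-u)=U_t(x-u)^+\le U_t(x-u)-U_t(x)$, and concavity of $a_t$ gives (10). Otherwise, Lemma 2(i) gives $W_t(x-u)\le A_t+\Phi(x-u)$, and $A_t\le a_t(x)+\delta u\le\delta u-\Phi(x)$.

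If $f$ is non-increasing, then $u_\ell=0$. Since $W_{t+1}(x)=0$, formula (7) gives $\Phi'(x)\le0$, a contradiction.

Now let $f$ be log-concave with an exponential tail, and put
$$Y=\int_0^PW_{t+1}(x-v_\ell)\,d\ell=\int_\mu^\infty W_{t+1}(x-u)\,|f'(u)|\,du\ \ge0 .$$
Fix $v\ge0$. For $u\le\mu$ we have $f(u-v)\le f(u)$. For almost every $u>\mu$, the ratio $r=|f'(u)|/f(u)$ is at most $\beta$, and log-concavity gives
$$
f(u-v)-f(u)\le f(u)(e^{rv}-1)\le|f'(u)|\,\frac{e^{\beta v}-1}{\beta}.
$$
Integrating against $\gamma W_{t+1}(x-u)$ yields
$$\Phi(x-v)-\Phi(x)\le\gamma Y\,\frac{e^{\beta v}-1}{\beta}. \tag{11}$$

By Fubini's theorem, $\Xi=\int_0^P\beta^{-1}(e^{\beta u_\ell}-1)\,d\ell$. The number $\nu=\int_0^Pu_\ell\,d\ell$ is therefore either zero or smaller than $\Xi$, so $\gamma\nu<1$. Combining (7), (10), and (11),
$$
\delta=\Phi'(x)\le\gamma\nu\delta+\gamma Y(\gamma\Xi-1)<\delta,
$$
a contradiction. ∎

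### Proof of Proposition 3

Drop the index $t$ from $a_t$, $x_t^*$, and $A_t$. By Lemma 2 we may assume $A>0$, and $W_t$ is non-decreasing on $(-\infty,x^*]$. It remains to show that $W_t$, once zero to the right of $x^*$, stays zero.

*Step 1: a family of charged problems.* For $\theta\in[0,A]$, let $W_k^\theta=B_k=0$. For $t<k$, define $U_t^\theta=a-\theta+TW_{t+1}^\theta$ and
$$
W_t^\theta=\begin{cases}(1-\theta/A)\,W_t&\text{on }(-\infty,x^*],\\ (U_t^\theta)^+&\text{on }[x^*,c_{\max}],\end{cases}
\qquad
B_t=\begin{cases}W_t/A&\text{on }(-\infty,x^*],\\ 1+TB_{t+1}&\text{on }[x^*,c_{\max}].\end{cases}
$$
The branches agree at $x^*$, because $W_t(x^*)=A+TW_{t+1}(x^*)$. So all these functions are Lipschitz. Lemma 2 and backward induction give the following facts.

- $W_t^\theta$ is non-negative and non-increasing in both $\theta$ and $t$. Moreover $W_t^0=W_t$ and $W_t^A=0$.
- $B_t$ is non-negative and non-decreasing, and $B_{t+1}\le B_t\le1+TB_{t+1}$. In particular, Lemma 3 applies to every $B_t$.

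*Step 2: a charge offsets a decrease in stock.* Fix $x\in(x^*,c_{\max})$ and let $\delta=-a'(x)\ge0$. We claim that
$$
W_t^{\theta+\delta u}(y-u)\le W_t^\theta(y)\qquad\text{whenever }y\le x,\ u\ge0,\ \theta+\delta u\le A. \tag{12}
$$
Use backward induction on $t$.

- If $y\le x^*$, then (12) follows from the monotonicity of $W_t$.
- If $y-u\ge x^*$, it follows from $a(y-u)-\delta u\le a(y)$ and the induction hypothesis.
- Otherwise, use the first case between $y-u$ and $x^*$, and the second between $x^*$ and $y$.

*Step 3: the main induction.* We show that for all $0\le\theta\le\theta'\le A$, the function
$$
D_t=(\theta'-\theta)B_t-W_t^\theta+W_t^{\theta'}\quad\text{is non-decreasing.} \tag{13}
$$
This is trivial for $t=k$, so assume it for $t+1$. On $(x^*,c_{\max})$ we have $(\theta'-\theta)B_t-U_t^\theta+U_t^{\theta'}=TD_{t+1}$. Therefore
$$
(U_t^\theta)'\le(U_t^{\theta'})'+(\theta'-\theta)B_t' . \tag{14}
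$$

We next prove that for every $\theta\in[0,A]$ and $x\in(x^*,c_{\max})$,
$$
U_t^\theta(x)\le0\quad\Longrightarrow\quad(U_t^\theta)'(x)\le0. \tag{15}
$$
The premise gives $W_{t+1}^\theta(x)\le W_t^\theta(x)=0$. Let $\delta=-a'(x)$, take $0\le u\le v$, and put $\theta''=\min\{A,\theta+\delta u\}$. Then $W_{t+1}^{\theta''}(x-u)=0$, either by (12) or because $W_{t+1}^A=0$.

Apply (13) at age $t+1$ to the pair $(\theta,\theta'')$ and the points $x-v\le x-u$. Since $W_{t+1}^{\theta''}(x-v)\ge0$, we obtain
$$
W_{t+1}^\theta(x-u)-W_{t+1}^\theta(x-v)\le\delta u\,\big[B_{t+1}(x-u)-B_{t+1}(x-v)\big].
$$
Take $(u,v)=(u_\ell,v_\ell)$ and integrate over $\ell$. Formula (7) and Lemma 3 give $(TW_{t+1}^\theta)'(x)\le\delta$, which proves (15).

We can now prove (13) at age $t$. The function $D_t$ is Lipschitz and vanishes on $(-\infty,x^*]$. On $(x^*,c_{\max})$ we have $U_t^{\theta'}\le U_t^\theta$, and at almost every point one of three cases applies.

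- If $U_t^{\theta'}>0$, then $D_t'\ge0$ by (14).
- If $U_t^\theta\le0$, then $D_t'=(\theta'-\theta)B_t'\ge0$.
- If $U_t^{\theta'}\le0<U_t^\theta$, then $D_t'=(\theta'-\theta)B_t'-(U_t^\theta)'\ge-(U_t^{\theta'})'\ge0$, by (14) and (15).

This completes the induction.

*Step 4: conclusion.* Let $x\in(x^*,c_{\max})$ satisfy $U_t(x)>0$, and put $\theta'=\min\{A,U_t(x)\}$. Then $U_t^{\theta'}(x)\le0$, because $U_t^{\theta'}\le U_t-\theta'$ and $U_t^A=a-A\le0$. By (14) with $\theta=0$ and by (15),
$$U_t'(x)\le U_t(x)B_t'(x).$$
Hence $W_t'\le W_tB_t'$ almost everywhere on $[x^*,c_{\max}]$. So $W_te^{-B_t}$ is non-increasing there, and (R) follows. ∎

### Proof of Proposition 4

If $A\le0$, Lemma 2 shows that always resetting is optimal, and we take $\bar x=c_{\max}$. Otherwise let $\bar x=\max\{z:a(z)\ge0\}$ and $\sigma_t=\inf\{x\ge0:W_t(x)>0\}$.

The function $W_t$ is non-decreasing on $[0,x^*]$ and positive at $x^*$. Also $U_t\ge a\ge0$ on $[x^*,\bar x]$. So resetting is optimal on $[0,\sigma_t)$, and not resetting is optimal on $[\sigma_t,\bar x]$. Set $\Sigma_t=\infty$, and place all orders, including those after a reset, by Proposition 1. This four-threshold policy attains the minimum in (1) whenever $x\le\bar x$.

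It remains to show that the stock stays in $[0,\bar x]$. Suppose the policy orders up to $S_t$ from such a state. Then $U_t(S_t)\ge0$, by (4), or by (5) for an order that follows a reset.

Since $S_t$ maximizes $U_t(z)-(c+c_r)z$, we have $U_t(z)-C(z-y)\le U_t(S_t)$ whenever $0\le y\le S_t$ and $z\ge y$. Hence $W_{t+1}\le W_t\le U_t(S_t)$ on $(-\infty,S_t]$, and
$$a(S_t)=U_t(S_t)-TW_{t+1}(S_t)\ge(1-\gamma)U_t(S_t)\ge0 .$$
Thus $S_t\le\bar x$. ∎

### Proof of Theorem 1

Proposition 1 gives (O). In case (a), $a_t'=c_r-\gamma c_rF-H_t'\ge0$. Lemma 2(ii) then shows that $W_t$ is non-decreasing, which gives (R) with $\Sigma_t=\infty$. In cases (b) and (c), (R) follows from Propositions 2 and 3. The last assertion is Proposition 4. ∎

### Proof of Theorem 2

Let $j_t$ be the right derivative of $J(\cdot,t)$ on $[0,c_{\max})$, extended by zero to the negative axis. We show by backward induction that $-\alpha_t\le j_t\le M_t$ and that the total downward variation of $j_t$ is at most $\alpha_t+M_t$. For $t=k$, this follows from the assumptions on $R_k$.

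Assume it for $t+1$. By Fubini's theorem, the derivative of $\mathbb EJ((z-w)^+,t+1)$ is $\int_{[0,z]}F(z-y)\,dj_{t+1}(y)$. This function is absolutely continuous, and almost everywhere its derivative is
$$
\begin{aligned}
\int_{[0,z]}f(z-y)\,dj_{t+1}(y)
&=\underline f\,j_{t+1}(z)+\int_{[0,z]}\big(f(z-y)-\underline f\big)\,dj_{t+1}(y)\\
&\ge-\underline f\,\alpha_{t+1}-(\overline f-\underline f)(\alpha_{t+1}+M_{t+1}).
\end{aligned}
$$
By (6), $G_t$ is convex, so Lemma 1 gives (O). As in Lee et al., the continuous function $N_t-R_t$ is non-increasing on $[0,s]$ and convex on $[s,c_{\max}]$. It is therefore quasi-convex, which gives (R).

Next, $G_t'-c$ takes values in $[-\alpha_t,\ \kappa_t+\gamma M_{t+1}]$. If $s>0$, then $G_t'(0)<0$, so $-c$ lies in this interval as well. Since $0\le R_t'\le\eta_t$, the bounds on $j_t$ follow.

If resetting is optimal everywhere, the variation bound is immediate. Otherwise we consider three ranges.

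- On $[0,s_t)$, $j_t$ is non-increasing and at most $\eta_t$. So its downward variation on $(-\infty,s_t]$ is at most $\eta_t+\alpha_t$.
- On $[s_t,\Sigma_t)$, $j_t$ is non-decreasing.
- If $\Sigma_t<c_{\max}$, then $W_t$ falls to zero at $\Sigma_t$, so $j_t(\Sigma_t-)\ge R_t'(\Sigma_t-)$. From there on, $j_t$ is non-increasing and non-negative. This contributes at most $j_t(\Sigma_t-)\le\kappa_t+\gamma M_{t+1}$.

The total is at most $\alpha_t+M_t$, which completes the induction.

Finally, assume (3). Then $\gamma\hat M_{t+1}\le m_t/\Lambda$, and induction gives $\alpha_t\le M_t\le\hat M_t$. Since $\overline f\le P$ and $\overline f-\underline f\le Lc_{\max}$, the left side of (6) is at most $\gamma\Lambda\hat M_{t+1}\le m_t$. ∎

### Proof of Corollary 1

Part 1 follows from Theorem 1(a), since $H_t'\le0$.

Part 2 follows from Theorem 1(c), since Lemma 3 gives $\Theta=1$. The three listed families are log-concave, so it remains to check $\sup_u uf(u)\le1$.

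- For gamma shape $n$, the supremum is $n^ne^{-n}/\Gamma(n)\le\sqrt{n/(2\pi)}$, by Stirling's inequality.
- For Weibull shape $n$, it is $n/e$.
- For a truncated normal with location-to-scale ratio $r$, we need $\sup_z(r+z)\phi_0(z)-\Phi_0(r)\le0$, where $\phi_0$ and $\Phi_0$ are the standard normal density and distribution function. The left side is convex in $r\ge0$. It is below $0.25-0.5$ at $r=0$ and below $0.89-0.97$ at $r=2$.

Part 3 follows from Theorem 1(b). For gamma demand with shape $\mu+1>1$ and unit rate, $\beta=1$ and $P\le(2\pi\mu)^{-1/2}$. Direct integration gives
$$
\Xi=P\,\frac{e^\mu-1-\mu}{1+\mu}\le\frac{e^\mu-1-\mu}{(1+\mu)\sqrt{2\pi\mu}} .
$$
Expanding $e^\mu$ shows, term by term, that this bound increases with $\mu$. At $\mu=3$ it is below $0.93$. ∎

### Proof of Proposition 5

Both counterexamples use the following observation. Fix $\lambda$ and all data except $k_r$, and solve (4). If the right side of (5) is non-negative, take it as $k_r$. Then $J_0=\lambda/(1-\gamma)-k_r$ and $J=J_0+R-W$ solve (1). By uniqueness, the chosen $\lambda$ is the true one for this instance.

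Since demand is not IFR, the continuous function $\log\bar F$ is not midpoint concave. So there are $\sigma>0$ and $z_1\ge\sigma$ such that, with $z_2=z_1+\sigma$,
$$\frac{\bar F(z_1-\sigma)}{\bar F(z_1)}>\frac{\bar F(z_2-\sigma)}{\bar F(z_2)}\ge1 .$$
Choose $p>0$ with $1+p/\gamma$ strictly between these ratios. Then
$$\psi(z)=\gamma\bar F(z-\sigma)-(\gamma+p)\bar F(z)$$
satisfies $\psi(z_1)>0>\psi(z_2)$. Choose $c_{\max}$ slightly above $\inf\{z>z_1:\psi(z)<0\}$, so that $\psi(c_{\max})<0$ and $\int_{z_1}^z\psi>0$ for all $z\in(z_1,c_{\max}]$.

Take $k=3$, $c=K=0$, $c_r=1$, and
$$H_0(z)=H_1(z)=p\,\mathbb E(w-z)^+,\qquad H_2(z)=\frac{\mathbb E(w-z)^+}{\bar F(c_{\max})}+d .$$
The constant $d$ is fixed by requiring $a_2(c_{\max})=c_{\max}-\sigma$. For large $\lambda$ we have $d\ge0$ and $a_0=a_1>0$, so (5) gives $k_r>0$.

The function $a_2(z)-z$ is increasing, so $W_2(x)=(x-\sigma)^+$. It follows that $G_1'=1-U_1'=\psi$. At age 1, resetting is never optimal, because $U_1>0$. Doing nothing is the only optimal action at $z_1$, while ordering is strictly better just below $c_{\max}$. This contradicts both (O) and (2). ∎

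### Proof of Proposition 6

Here $P=1/(b-\mu)$ and $\Theta=\max\{1,\mu P\}$. Sufficiency follows from Theorem 1(c).

Suppose $\gamma\mu P>1$. Choose $\varepsilon\in(0,b-\mu)$ small, and then $d\in(0,\mu)$ close to $\mu$, so that
$$
d-\mu-\varepsilon+\gamma P(d\varepsilon-\varepsilon^2/2)>0. \tag{16}
$$
Take $k=3$, $c=c_r=0$, $q=1$, $c_{\max}=b+\mu+\varepsilon$, and $\lambda=d+b-\mathbb Ew$. Then
$$a(z)=d+b-z-(p+1)\,\mathbb E(w-z)^+ .$$
Define $U_t$ by the recursion without orders, $W_t=U_t^+$, and set $K=\max U_0$. Since $a=U_2\le U_1\le U_0$, no order yields a positive saving. So these functions solve (4), and the right side of (5) is non-negative.

We examine three stock levels at age 1.

- At $b$, we have $U_1(b)\ge d>0$.
- At $c_{\max}$, counting only next-period stock in $[b,b+\varepsilon]$ shows that $U_1(c_{\max})$ is at least the left side of (16).
- At $b+\mu$, next-period stock is almost surely below $b$. There $a^+\to0$ boundedly as $p\to\infty$, so $U_1(b+\mu)\to d-\mu<0$.

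Fix $p$ with $U_1(b+\mu)<0$. For $z>b+\mu$, we have $U_1(z)\le a(z)+\gamma\max a<K$, so ordering from $b+\mu$ is also strictly worse than resetting.

Every optimal policy therefore resets at $b+\mu$, but not at $b$ or $c_{\max}$. This contradicts (2). The preferences are strict and $J$ is continuous in the cost coefficients, so the example survives making $c$, $c_r$, and $k_r$ slightly larger. ∎

## Appendix B. Statements and Proofs of Lemmas

**Lemma 1.** *Suppose that $G_t'(x)\ge0$ implies $G_t(z)\ge G_t(x)-K$ for all $z\ge x$. Then (O) holds, with $G_t'<0$ on $[0,s)$.*

*Proof.* Let $\mathcal O=\{x:G_t(x)>K+\min_{z\ge x}G_t(z)\}$. By hypothesis, $G_t'<0$ on $\mathcal O$.

Take $x\in\mathcal O$ and $x'<x$. Any maximizer of $G_t$ on $[x',x]$ belongs to $\mathcal O$, so $G_t'$ is negative there, and the maximizer must be $x'$. Thus $x'\in\mathcal O$.

The set $\mathcal O$ is relatively open and omits $c_{\max}$, so $\mathcal O=[0,s)$ for some $s$. A global minimizer $S$ of $G_t$ is not in $\mathcal O$, so $S\ge s$. ∎

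**Lemma 2.** *Under **A1**–**A2**, the following hold.*

*(i) $W_t\le(A_t+TW_{t+1})^+$ everywhere, and $W_t=U_t^+$ on $[x_t^*,c_{\max}]$.*

*(ii) If $a_t,\dots,a_{k-1}$ are non-decreasing on $[0,y]$, then so is $W_t$.*

*(iii) If $H_0\le\dots\le H_{k-1}$, then $W_{t+1}\le W_t$. If also $A_t\le0$, then $W_t=0$.*

*Proof.* (i) The function $C$ is non-decreasing and subadditive, so (4) gives $W_{t+1}(z)\le W_{t+1}(x)+C(z-x)$ for $x\le z$. Hence
$$U_t(z)-C(z-x)\le a_t(z)+TW_{t+1}(x).$$
Maximizing over $z\ge x$ gives both claims.

(ii) By backward induction, $U_t$ is non-decreasing on $[0,y]$. Let $x<x'\le y$ and $z\ge x$. If $z\le x'$, then $U_t(z)-C(z-x)\le U_t(x')$. If $z>x'$, it is at most $U_t(z)-C(z-x')$. So $W_t(x)\le W_t(x')$.

(iii) The recursion (4) is monotone, $a_{t+1}\le a_t$, and $W_k=0\le W_{k-1}$. This gives the first claim by induction. If $A_t\le0$, then (i) gives $\max W_t\le\gamma\max W_t$, so $W_t=0$. ∎

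**Lemma 3.** *Let $f$ be unimodal. Then $\Theta\le\max\{1,\sup_uuf(u)\}$. Suppose also that $\gamma\Theta\le1$. Let $B\ge0$ be Lipschitz and non-decreasing on $(-\infty,x]$, constant on $(-\infty,0]$, and satisfy $B\le1+TB$. Then*
$$
\gamma\int_0^Pu_\ell\,\big[B(x-u_\ell)-B(x-v_\ell)\big]\,d\ell\le1 . \tag{17}
$$

*Proof.* For $u\ge\mu$, consider $\zeta_u(v)=vf(u)+F(u-v)$ on $[0,u]$. Its derivative is $f(u)-f(u-v)$, which is non-positive for $v\le u-\mu$ and non-decreasing afterwards. So $\zeta_u$ is quasi-convex.

In particular $\zeta_u(\mu)\le\max\{F(u),uf(u)\}$, which proves the first claim. Quasi-convexity also gives $\zeta_u(v)\le\max\{F(u),\zeta_u(\mu)\}\le\Theta$ for $v\le\mu$. Since $\gamma\Theta\le1$,
$$
1-\gamma F(u-v)\ge\gamma vf(u)\qquad(0\le v\le\mu\le u). \tag{18}
$$

For each $v\ge0$, Fubini's theorem gives
$$
1\ge B(x-v)-TB(x-v)=(1-\gamma)B(0)+\int_v^\infty B'(x-u)\,[1-\gamma F(u-v)]\,du .
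$$
Average this over $v=u_\ell$, with $\ell$ uniform on $(0,P)$. We obtain $\int_0^\infty B'(x-u)\rho(u)\,du\le1$, where
$$
\rho(u)=\frac1P\int_0^P\mathbf 1\{u_\ell\le u\}\,[1-\gamma F(u-u_\ell)]\,d\ell .
$$
The left side of (17) equals $\gamma\int_0^\infty B'(x-u)\chi(u)\,du$, where $\chi(u)=\int_0^{f(u)}u_\ell\,d\ell$. As $B'\ge0$, it suffices to prove $\rho\ge\gamma\chi$.

For $u\ge\mu$, inequality (18) and the monotonicity of $u_\ell$ in $\ell$ give
$$\rho(u)\ge\gamma\,\frac{f(u)}P\int_0^Pu_\ell\,d\ell\ge\gamma\chi(u).$$
For $u<\mu$, we have $\chi(u)=uf(u)-F(u)$. Using $\gamma\mu P\le1$,
$$\rho(u)\ge\frac{f(u)}P\,[1-\gamma F(u)]\ge\gamma\mu f(u)-\gamma F(u)\ge\gamma\chi(u).\qquad∎$$
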